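# Exact Modeling and Estimation Trade-off in Meta-learning from Small Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint training fits one model to pooled data and ignores that the model will be fine-tuned. MAML accounts for fine-tuning, but its solution is harder to estimate. We show that this trade-off constrains every meta-learning algorithm, and we compute it exactly in Gaussian linear regression. Given $M$ tasks with $N$ samples each in dimension $p\gg N$, consider the best worst-case ratio between the post-adaptation risk of a learned initialization and that of the optimal one. This ratio is a staircase in $M$. For $(p/N)^J\ll M\ll(p/N)^{J+1}$ it tends to $1/(1-\varepsilon_J^2)$, where $\varepsilon_J$ is a polynomial approximation error determined by the adaptation rule. In particular, joint training is minimax optimal, including the constant, for $p/N\ll M\ll(p/N)^2$. The optimal initialization for $k$ gradient steps requires order $(p/N)^{2k+1}$ tasks. We also give matching finite-sample rates.

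## 1 Introduction

Meta-learning is attractive when data arrive as many small tasks, none of which suffices to fit a model. The hope is that together they determine an initialization from which a new task can be solved in a few gradient steps.

There are two standard ways to learn such an initialization. MAML [7] minimizes the risk after adaptation. Joint training, also called domain randomized search (DRS), minimizes the risk before adaptation. Gao and Sener [8] described the choice as a trade-off: DRS aims at the wrong point, while MAML aims at the right point and estimates it less accurately. In linear regression they bounded the errors of both estimators by quantities of order $M^{-1/2}+(p/N)^{1/2}$, up to logarithms, with a larger constant for MAML.

A comparison of two estimators leaves open that a third is as cheap as DRS and as accurate as MAML. We therefore ask: *how much of the modeling error of DRS can any algorithm remove with a given number of tasks?* We answer this for meta-linear regression.

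- We determine the minimax trade-off, with sharp constants, for every adaptation rule given by a continuous positive spectral filter (Section 2).
- For $k$ gradient steps we find the minimax rate in $M$, $N$, $p$ and the step size, and show that the number of tasks needed can be exponential in $k$ (Section 3).

### 1.1 Formulation, Background and Summary of Results

We use the regression model of [8] with Gaussian data. A task $\gamma\sim\pi$ generates samples in $\mathbb R^p\times\mathbb R$ by
$$x\sim\mathcal N(0,Q_\gamma),\qquad y=\theta_\gamma^\top x+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_\gamma^2)\ \text{ independent of }x.$$
The learner sees $N$ samples from each of $M$ independent tasks. For a positive function $\phi$, which we call a *filter*, define
$$\mathcal R_\phi(\theta)=\tfrac12\,\mathbb E_\gamma\big[(\theta-\theta_\gamma)^\top Q_\gamma\phi(Q_\gamma)(\theta-\theta_\gamma)+\sigma_\gamma^2\big].$$
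The filter $\phi=1$ gives the DRS objective $\mathcal R_{drs}$. The risk after $k$ gradient steps of size $\alpha$ corresponds to $\phi(q)=(1-\alpha q)^{2k}$, and $k=1$ is the MAML objective of [8]. Gradient flow gives $e^{-2\alpha q}$, and a proximal step gives $(1+\alpha q)^{-2}$.

Let $\theta^*_\phi$ minimize $\mathcal R_\phi$, and let $\Lambda=\mathcal R_\phi(\theta^*_\phi)$. We study
$$\rho(\hat\theta)=\sup_\pi\frac{\mathbb E\,\mathcal R_\phi(\hat\theta)}{\Lambda},\qquad \rho^*=\inf_{\hat\theta}\rho(\hat\theta),$$
where the infimum is over all estimators, with no limit on computation. The answer involves two quantities:
$$r=1+\frac pN,\qquad \varepsilon_J=\min_{\deg h<J}\ \max_{q\in[a,\beta]}\Big|1-\frac{h(q)}{\phi(q)}\Big|.$$
Here $[a,\beta]$ contains the spectra of the $Q_\gamma$, $h$ ranges over polynomials, and $\varepsilon_0=1$. We show that each further degree of approximation multiplies the number of tasks required by $r$.

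Table 1 gives the result for one gradient step. In its example, the minimax ratio stays near $20$ long after the DRS estimate has converged.

| Number of tasks | Limit of $\rho^*$ | Attained by | $\alpha a=0.1,\ \alpha\beta=0.9$ |
|---|---|---|---|
| $r\ll M\ll r^2$ | $\big(\frac{1+\zeta^2}{1-\zeta^2}\big)^2$ | DRS | $20.75$ |
| $r^2\ll M\ll r^3$ | $\frac{(2-\zeta^2)^2}{4(1-\zeta^2)}$ | one curvature correction | $1.28$ |
| $r^3\ll M$ | $1$ | unbiased MAML gradients | $1$ |

*Table 1: One gradient step with $\alpha\beta<1$, $N\ge3$ and $r\to\infty$. Here $\zeta=\frac{\alpha(\beta-a)}{2-\alpha(\beta+a)}$. See Appendix B.1.*

## 2 Trade-off through the Lens of Polynomial Approximation

We first give estimators that interpolate between DRS and MAML, and then show that they cannot be improved. Proofs are in Appendix A.

### 2.1 Formal Setup

Fix $0<a<\beta$. We make three assumptions.

- **A1:** $aI\preceq Q_\gamma\preceq\beta I$ almost surely.
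- **A2:** $\mathbb E\|\theta_\gamma\|^2+\mathbb E\sigma_\gamma^2<\infty$ and $\Lambda>0$.
- **A3:** $\phi$ is continuous and positive on $[a,\beta]$.

The supremum in $\rho$ is over all $\pi$ satisfying **A1–2**. The learner knows $a$, $\beta$ and $\phi$.

### 2.2 Upper Bound

The DRS estimate $\hat\theta_{drs}$ is least squares on the pooled samples. For a polynomial $h(q)=\sum_{i=1}^Jc_iq^{i-1}$, we define an estimator $\hat\theta_h$ as follows.

1. Start from the DRS estimate on the first $\lfloor M/2\rfloor$ tasks.
2. For each remaining task, form $J$ disjoint batches of size $\lfloor N/J\rfloor$. Let $\hat g_1(\theta)$ be the average of $x(x^\top\theta-y)$ on batch $1$, and $\hat Q_i$ the average of $xx^\top$ on batch $i$. Take one SGD step with the gradient estimate
$$G(\theta)=\sum_{i=1}^Jc_i\,\hat Q_i\cdots\hat Q_2\,\hat g_1(\theta).\tag{1}$$

The product is empty for $i=1$. The step sizes are given in Appendix A.2, and each step takes $O(Np)$ operations.

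**Theorem 1.** *Suppose $|1-h/\phi|\le\varepsilon<1$ on $[a,\beta]$, $N\ge J$ and $M\ge60r$. Let $V=\sum_{i=1}^Jc_i^2r^i$. Then*
$$\rho(\hat\theta_h)\le1+\Big(\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}+C\sqrt{V/M}\Big)^2.$$
*The same bound holds for $\hat\theta_{drs}$ with $\varepsilon=\varepsilon_1$ and $V=r$. The constant $C$ depends only on $a$, $\beta$, $J$ and upper bounds for $\phi$, $1/\phi$ and $1/(1-\varepsilon)$.*

The first term is the modeling error from replacing $\phi$ by $h$. The second is the statistical error, to which each empirical covariance in (1) contributes a variance factor of order $r$.

### 2.3 Lower Bound

**Theorem 2.** *Let $0\le J<p$, $d=\lfloor p/(J+1)\rfloor$ and $z=M\min\{1,2N/d\}^{J+1}$. For all $M,N\ge1$ and $t>0$,*
$$\rho^*\ \ge\ 1+\frac{\varepsilon_J^2\,t\,(1-tz)}{1+t\,(1-\varepsilon_J^2)}.\tag{2}$$
*This holds even if all labels are noiseless.*

In the hard instance, the features form a chain of $J+1$ blocks. The label is correlated only with the first block. Neighboring blocks are correlated through random rotations, drawn afresh for every task. The optimal initialization is a hidden vector in the last block.

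A task with $N$ samples reveals each rotation on at most $N$ of its $d$ dimensions. We show that every link of the chain therefore passes on at most a fraction $2N/d$ of the information about the hidden vector. The correlations are chosen from the extremal points of the approximation problem, which makes the constant sharp.

### 2.4 The Exact Trade-off

**Theorem 3.** *Fix $\phi$ and $J\ge1$. Consider any sequence $(M,N,p)$ with $N\ge J$, $M/r^J\to\infty$ and $M/r^{J+1}\to0$. Then*
$$\rho^*\longrightarrow\frac1{1-\varepsilon_J^2}.$$
*The limit is attained by $\hat\theta_h$, with $h$ the minimizer defining $\varepsilon_J$. For $J=1$ it is attained by $\hat\theta_{drs}$.*

Between consecutive powers of $r$, more tasks bring no asymptotic improvement in the worst case. Since $\hat\theta_{drs}$ does not depend on $\phi$, it is optimal on the first stair for all filters at once. On that stair the learner gains nothing in the minimax sense from knowing the adaptation rule, or even from knowing which samples belong to the same task.

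If $\phi$ is not a polynomial, then $\varepsilon_J>0$ for every $J$. By Theorem 2, no number of tasks polynomial in $r$ then gives $\rho^*\to1$ as $r\to\infty$. This applies to gradient flow and to proximal adaptation.

## 3 Trade-offs in Gradient-Based Adaptation

We now take $\phi(q)=(1-\alpha q)^{2k}$ with $0<\alpha<1/\beta$. Proofs are in Appendix B.

### 3.1 Finite-Sample Rates

**Theorem 4.** *Fix $\bar\alpha<1/\beta$. For all $\alpha\le\bar\alpha$, $p\ge1$, $N\ge2k+1$ and $M\ge60r$,*
$$\rho^*-1\ \asymp\ \sum_{j=1}^{2k+1}\alpha^{2(j-1)}\min\Big\{1,\frac{r^j}M\Big\},\tag{3}$$
*with constants depending only on $a$, $\beta$, $k$ and $\bar\alpha$.*

The relevant parameter is $\alpha^2r$. When it is bounded, the rate is $r/M$, so the MAML solution can be learned at the rate at which DRS learns its own target. When it is large, the higher terms take over. For $M\ge r^{2k+1}$ the minimax error is of order $(\alpha^2r)^{2k}\cdot r/M$.

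### 3.2 Long Inner Loops

Theorem 2 has no hidden constants, so it also applies when $k$ grows.

**Corollary 1.** *Let $J=\lfloor k\alpha(\beta-a)/2\rfloor$ and suppose $1\le J<p$. If $\rho^*<8/7$, then*
$$M>\frac12\Big(\frac{p}{4(J+1)N}\Big)^{J+1}.$$

Thus, when $p\ge8(J+1)N$, even a fixed accuracy requires a number of tasks exponential in the total adaptation time $k\alpha$.

### 3.3 Adaptation with Finite Data

So far, adaptation has used exact gradients. Let $\mathcal R^{(K)}(\theta)$ be the expected risk after one gradient step computed from $K$ fresh samples of the test task.

**Theorem 5.** *Let $k=1$, and define $\Lambda$ and $\rho^*$ using $\mathcal R^{(K)}$ in place of $\mathcal R_\phi$.*

*(i) Theorem 3 remains true if $K/p\to\infty$.*

*(ii) Theorem 4 remains true if $\alpha\beta\le1/3$ and $K\ge\alpha^2\beta^2p$.*

Up to a constant, the condition on $K$ in (ii) says that sampling noise in the step inflates the risk by a bounded factor. Under this condition, $K\lesssim N$ forces $\alpha^2r\lesssim1$. The staircase therefore concerns training tasks that are much smaller than the test task.

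In that regime, the empirical MAML estimate of [8], which adapts on $N/2$ samples, cannot replace (1). Put $\mathcal K(x)=(1+x)^2/(4x)$ and $\kappa=\phi(a)/\phi(\beta)$, so that the first stair has height $\mathcal K(\kappa)$. Even with infinitely many tasks, the ratio of that estimate under $\mathcal R_\phi$ can tend to the larger value $\mathcal K(\kappa\beta^2/a^2)$ (Appendix B.5).

## 4 Related Work

The closest work is that of Gao and Sener [8], whose model and population solutions we use. Their bounds allow non-Gaussian bounded features, but require $N\gtrsim p$ and concern two particular estimators. Collins et al. [6] study the ratio of post-adaptation excess risks for the two population solutions and identify environments where it is large. We determine how much of that gain can be obtained from data.

Bai et al. [1] and Huang et al. [9] analyze specific meta-learners in high-dimensional linear models. Lucas et al. [13] and Konobeev et al. [12] prove algorithm-independent lower bounds for learning a new task in hierarchical linear models. We know of no earlier result giving the thresholds $(p/N)^J$ for learning an initialization, or the sharp minimax optimality of DRS.

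Several ingredients of our proofs are known.

- Charles and Konečný [4] show that local update methods on quadratics, including MAML, optimize surrogates weighted by polynomials in the Hessian. Estimator (1) is of this type, and its analysis follows standard SGD arguments [15]. The expansion of meta-gradients in powers of $\alpha$ appears in [16].
- Kong and Valiant [11] combine polynomial approximation with unbiased estimates of $\theta^\top Q^j\theta$ to estimate the noise level of a single task from $o(p)$ samples, and prove lower bounds for that problem. Their variance bound also grows by a factor $p/N$ per degree.
- Montanaro and Shao [14] turn the dual of a polynomial approximation problem into a tridiagonal matrix, and place unitaries along the resulting chain, to prove query lower bounds for matrix functions. Lemma 4 is a weighted version of that idea.
- Lemma 5 is an averaged form of the spherical entropy inequalities of Carlen, Lieb and Loss [3] and Barthe, Cordero-Erausquin and Maurey [2]. We include the heat-flow proof.
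- Lemma 1 is a form of the Kantorovich inequality.

The main new step is to realize the extremal matrix as a distribution over Gaussian regression tasks in which the entropy inequality applies once per degree.

## 5 Conclusion

In meta-linear regression with small training tasks, the number of tasks determines how accurately adaptation can be modeled. The learner can afford about $\log M/\log r$ polynomial terms, and in the worst case no algorithm does better than the best approximation with that many terms. Joint training is the one-term method.

Several questions remain. When $M/r^J$ tends to a constant, Theorem 4 gives the order of the error but not its limit. We do not know whether the factor $J+1$ in the base of Corollary 1 is necessary. Finally, our hard tasks have covariances with unrelated eigenvectors, and it would be useful to know which kinds of shared structure remove the higher thresholds.

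## Broader Impact

This work is theoretical. It may help explain why joint training is hard to beat on limited data, but its worst-case bounds for linear models do not predict performance on a given benchmark.

## A Postponed Proofs from Section 2

Write $S_\gamma=Q_\gamma\phi(Q_\gamma)$, $\bar S=\mathbb ES_\gamma$ and $\|u\|_A^2=u^\top Au$. Then
$$\theta^*_\phi=\bar S^{-1}\mathbb E[S_\gamma\theta_\gamma],\qquad \mathcal R_\phi(\theta)-\Lambda=\tfrac12\|\theta-\theta^*_\phi\|_{\bar S}^2.\tag{4}$$
Constants $c,C>0$ may change from line to line and have the dependence stated in the theorem being proved. The eigenvalues of $\bar S$ lie in $[c,C]$, and $c\,\mathcal R_\phi\le\mathcal R_{drs}\le C\,\mathcal R_\phi$.

### A.1 Lemmas for the Upper Bound

**Lemma 1.** *If $|1-h/\phi|\le\varepsilon<1$ on $[a,\beta]$, then $\mathcal R_\phi(\theta_h^*)\le\Lambda/(1-\varepsilon^2)$.*

*Proof.* Let $H_\gamma=Q_\gamma h(Q_\gamma)$, $\Delta=\theta_h^*-\theta_\phi^*$ and $u_\gamma=\theta_h^*-\theta_\gamma$. The optimality conditions give $\mathbb EH_\gamma u_\gamma=0$ and $\mathbb ES_\gamma u_\gamma=\bar S\Delta$. Since $-\varepsilon S_\gamma\preceq S_\gamma-H_\gamma\preceq\varepsilon S_\gamma$, Cauchy–Schwarz gives
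$$\|\Delta\|_{\bar S}^2=\mathbb E\,\Delta^\top(S_\gamma-H_\gamma)u_\gamma\le\varepsilon\|\Delta\|_{\bar S}\sqrt{2\mathcal R_\phi(\theta_h^*)}.$$
By (4), $\mathcal R_\phi(\theta_h^*)-\Lambda\le\varepsilon^2\mathcal R_\phi(\theta_h^*)$. ∎

**Lemma 2.** *Fix a task. Let $\hat g$ and $\hat Q$ be computed from $n$ samples, and let $u=\theta-\theta_\gamma$. Then, for all $\theta$ and $v$,*
$$\mathbb E\|\hat g(\theta)\|^2\le\beta(2+p/n)\big(\|u\|^2_{Q_\gamma}+\sigma_\gamma^2\big),\qquad \mathbb E\|\hat Qv\|^2\le\beta^2(2+p/n)\|v\|^2.$$

*Proof.* The Gaussian identity $\mathbb E[\|x\|^2xx^\top]=(\operatorname{tr}Q_\gamma)Q_\gamma+2Q_\gamma^2$ gives
$$\mathbb E\|\hat g(\theta)\|^2=\Big(1+\frac1n\Big)\|Q_\gamma u\|^2+\frac{\operatorname{tr}Q_\gamma}n\big(\|u\|_{Q_\gamma}^2+\sigma_\gamma^2\big).$$
This proves the first bound. The second follows by taking $u=v$ and $\sigma_\gamma=0$. ∎

**Lemma 3.** *If $MN\ge20p$, then $\mathbb E\|\hat\theta_{drs}-\theta^*_{drs}\|^2\le C\Lambda r/M$.*

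*Proof.* Let $n=MN$, let $X$ be the $n\times p$ pooled design matrix, and let $s$ be the smallest singular value of $X/\sqrt n$. Let $\bar g$ be the pooled empirical gradient at $\theta^*_{drs}$. Then $\|\hat\theta_{drs}-\theta^*_{drs}\|^2\le s^{-4}\|\bar g\|^2$.

Condition on the tasks. For a unit vector $u$, the variable $\|Xu\|^2$ lies stochastically between $a\chi_n^2$ and $\beta\chi_n^2$. Chernoff's bound gives, for all $v>0$,
$$\mathbb P(\chi_n^2\le nv)\le(ev)^{n/2},\qquad \mathbb P(\chi^2_n\ge nv)\le(4/v)^{n/2}.$$
Fix $t\in(0,1)$. A $\frac12$-net of the sphere gives $\mathbb P(\|X\|>\sqrt n/t)\le5^p(16\beta t^2)^{n/2}$. If $\|X\|\le\sqrt n/t$ and $s\le t$, then some point $u$ of a $t^2$-net satisfies $\|Xu\|\le2t\sqrt n$. Hence
$$\mathbb P(s\le t)\le5^p(16\beta t^2)^{n/2}+(3/t^2)^p(4et^2/a)^{n/2}\le(Ct)^{n/2}.$$
Since $n\ge20$, it follows that $\mathbb E[s^{-8}\mid\text{tasks}]\le C$.

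Given the tasks, each coordinate of $\bar g$ is a polynomial of degree at most two in Gaussian variables. By hypercontractivity [10], its $L^4$ norm is at most three times its $L^2$ norm. Minkowski's inequality then gives
$$\mathbb E[\|\bar g\|^4\mid\text{tasks}]^{1/2}\le9\,\mathbb E[\|\bar g\|^2\mid\text{tasks}].$$
By conditional Cauchy–Schwarz, $\mathbb E[s^{-4}\|\bar g\|^2]\le C\,\mathbb E\|\bar g\|^2$.

Unconditionally, $\bar g$ is an average of $M$ independent centered vectors. Lemma 2 gives $\mathbb E\|\bar g\|^2\le Cr\,\mathcal R_{drs}(\theta^*_{drs})/M$. Finally, $\mathcal R_{drs}(\theta^*_{drs})\le\mathcal R_{drs}(\theta^*_\phi)\le C\Lambda$. ∎

### A.2 Proof of Theorem 1

By (4), Lemma 1 and Minkowski's inequality, it suffices to show that
$$\mathbb E\|\hat\theta_h-\theta_h^*\|^2\le C\Lambda V/M.\tag{5}$$
For DRS this is Lemma 3, because $\theta_h^*=\theta^*_{drs}$ for every positive constant $h$.

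For general $h$, the batches are independent given the task, so $\mathbb EG(\theta)=\mathbb E[H_\gamma](\theta-\theta_h^*)$. Moreover $\mathbb EH_\gamma\succeq mI$ with $m=(1-\varepsilon)a\min\phi$. Each batch has at least $N/(2J)$ samples. Applying Lemma 2 to one factor of (1) at a time, and then Lemma 1, gives
$$\mathbb E\|G(\theta)\|^2\le CV\,\mathcal R_{drs}(\theta)\le W\big(\|\theta-\theta_h^*\|^2+\Lambda\big),$$
where $W=C'V$ does not depend on $\pi$. Jensen's inequality with $\|\theta\|\to\infty$ shows that $W\ge m^2$.

Let $s_i=i+4W/m^2$ and use the step sizes $\eta_i=2/(ms_i)$ for $i=0,1,\dots$. Let $b_i$ be the expected squared distance from the $i$-th iterate to $\theta^*_h$. Since $\lfloor M/2\rfloor N\ge20p$, Lemmas 1 and 3 and (4) give $b_0\le C\Lambda$. Each step uses a fresh task and $\eta_iW\le m$, so
$$b_{i+1}\le(1-2\eta_im+\eta_i^2W)\,b_i+\eta_i^2W\Lambda\le\Big(1-\frac2{s_i}\Big)b_i+\frac{s_0\Lambda}{s_i^2}.$$
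As $s_i\ge4$ and $(s_i-1)/s_i^2\le1/s_{i+1}$, induction gives $b_i\le s_0\max\{b_0,\Lambda\}/s_i$. Taking $i=\lceil M/2\rceil$ proves (5). ∎

### A.3 Lemmas for the Lower Bound

Put $L=J+1$ and $\delta=\min\{1,2N/d\}$. For nodes $\mathbf q=(q_1<\dots<q_L)$ in $[a,\beta]$, define
$$\nu_i=\prod_{l\ne i}(q_i-q_l)^{-1},\qquad \varepsilon(\mathbf q)=\frac{|\sum_i\nu_i\phi(q_i)|}{\sum_i|\nu_i|\phi(q_i)}.\tag{6}$$
The $\nu_i$ are the weights of the divided difference of order $J$. They alternate in sign and annihilate polynomials of degree less than $J$.

Some choice of nodes has $\varepsilon(\mathbf q)=\varepsilon_J$. This is immediate for $J=0$. For $J\ge1$, the functions $q^i/\phi(q)$ with $0\le i<J$ form a Haar system. By Chebyshev's alternation theorem [5], the optimal error $1-h/\phi$ takes the values $\pm\varepsilon_J$ alternately at $J+1$ nodes. At these nodes,
$$\Big|\sum_i\nu_i\phi(q_i)\Big|=\Big|\sum_i\nu_i\phi(q_i)\Big(1-\frac{h(q_i)}{\phi(q_i)}\Big)\Big|=\varepsilon_J\sum_i|\nu_i|\phi(q_i).$$

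**Lemma 4.** *For any nodes there is an invertible upper bidiagonal $B\in\mathbb R^{L\times L}$, not depending on $\phi$, such that $T=BB^\top$ has eigenvalues $q_1,\dots,q_L$ and, with $S=T\phi(T)$ and $b=B^{-\top}e_1$,*
$$(Sb)_L^2=\varepsilon(\mathbf q)^2\,S_{LL}\;b^\top Sb.$$

*Proof.* Let $D=\operatorname{diag}(q_i)$, $u_i=\sqrt{|\nu_i|/q_i}$ and $v_i=\operatorname{sign}(\nu_i)u_i$. In the inner product given by $D\phi(D)$, the cosine between $u$ and $v$ has absolute value $\varepsilon(\mathbf q)$. Also, $v^\top D^ju=\sum_i\nu_iq_i^{j-1}=0$ for $1\le j\le J$.

The vectors $Du,\dots,D^Lu$ are linearly independent by the Vandermonde determinant. Apply Gram–Schmidt to them. In the resulting orthonormal basis, $D$ becomes a symmetric Hessenberg, hence tridiagonal, matrix $T$. The vector $u$ becomes a multiple of $T^{-1}e_1$, and $v$ becomes a multiple of $e_L$.

Cholesky factorization in reverse coordinate order gives $T=BB^\top$ with $B$ upper bidiagonal. Since $B^{-1}e_1=e_1/B_{11}$, we have $T^{-1}e_1=b/B_{11}$. The claim is the cosine identity in this basis. ∎

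For a probability measure $\mu$ on $\mathbb R^d$, let $\bar\mu$ be its average over the orthogonal group, and put $\Phi(\mu)=\mathrm{KL}(\mu\,\|\,\bar\mu)$. For a subspace $E$, let $\mu_E$ be the average of $\mu$ over the orthogonal maps that fix $E$ pointwise. The full orthogonal average of $\mu_E$ is again $\bar\mu$.

**Lemma 5** (cf. [2, 3])**.** *If $E$ is a uniformly random subspace of dimension $\min\{N,d\}$, then $\mathbb E\,\Phi(\mu_E)\le\delta\,\Phi(\mu)$.*

*Proof.* Convexity of KL gives $\Phi(\mu_E)\le\Phi(\mu)$, so assume $2N<d$ and $\Phi(\mu)<\infty$. The measures $\mu$, $\mu_E$ and $\bar\mu$ have the same radial law. After conditioning on the radius, we may assume that $\mu$ has a density $f$ with respect to the uniform measure on the unit sphere. Then $\Phi(\mu)=\int f\log f$.

Let $P_s$ be the heat semigroup on the sphere, and let $\mathcal I(f)=\int|\nabla f|^2/f$. De Bruijn's identity states that $\int f\log f=\int_0^\infty\mathcal I(P_sf)\,ds$. The semigroup commutes with orthogonal maps, so $P_s(f_E)=(P_sf)_E$. It therefore suffices to prove $\mathbb E\,\mathcal I(f_E)\le(2N/d)\,\mathcal I(f)$ for smooth positive $f$.

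In any orthonormal basis, $|\nabla f|^2=\sum_{i<j}(\Omega_{ij}f)^2$, where $\Omega_{ij}=x_i\partial_j-x_j\partial_i$. Take a uniformly random basis whose first $N$ vectors span $E$, and put
$$\mathcal I_E(f)=\sum_{i<j,\ i\le N}\int\frac{(\Omega_{ij}f)^2}f.$$
This functional is convex and invariant under the orthogonal maps fixing $E$ pointwise. Moreover $\Omega_{ij}f_E=0$ when $i,j>N$. Thus $\mathcal I(f_E)=\mathcal I_E(f_E)\le\mathcal I_E(f)$.

On averaging over the basis, each pair $(i,j)$ contributes $\mathcal I(f)/\binom d2$ to $\mathcal I_E(f)$. There are at most $N(d-1)$ pairs in the sum, which gives the factor $2N/d$. ∎

### A.4 Proof of Theorem 2

We prove (2) with $\varepsilon=\varepsilon(\mathbf q)$ in place of $\varepsilon_J$, for arbitrary nodes. The task distributions will depend on the nodes but not otherwise on $\phi$. Take $B,T,S,b$ from Lemma 4.

**The task distributions.** For $\omega\in\{\pm1\}^d$, define $\pi_\omega$ as follows. For each task, draw $w\sim\mu=\mathcal N(\sqrt t\,\omega,I_d)$ and, independently, Haar orthogonal $d\times d$ matrices $U_1,\dots,U_{L-1}$. Put $U_L=I$ and $U=\operatorname{diag}(U_1,\dots,U_L)$, and set
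$$Q_\gamma=U(T\otimes I_d)U^\top,\qquad\theta_\gamma=U(b\otimes w),\qquad\sigma_\gamma=0.$$
The remaining $p-Ld$ features are independent $\mathcal N(0,a)$ variables with coefficient zero. They carry no information and can only add to an estimator's risk, so we omit them.

**The optimal initialization.** Block $(\ell,\ell')$ of $S_\gamma$ is $S_{\ell\ell'}U_\ell U_{\ell'}^\top$, which has mean zero when $\ell\ne\ell'$. Also $S_\gamma\theta_\gamma=U(Sb\otimes w)$. Therefore
$$\bar S=\operatorname{diag}(S_{11},\dots,S_{LL})\otimes I_d,\qquad \theta^*_\phi=\frac{(Sb)_L}{S_{LL}}\sqrt t\;e_L\otimes\omega.$$
Let $s=b^\top Sb$. Then $2\mathcal R_\phi(0)=sd(1+t)$, and Lemma 4 gives $\|\theta^*_\phi\|_{\bar S}^2=\varepsilon^2sdt$. For every $\omega$, (4) yields
$$2\Lambda=sd\,\big(1+t(1-\varepsilon^2)\big).\tag{7}$$
In particular, **A1–2** hold.

**The data of one task.** A sample can be written as $x=U(B\otimes I_d)g$, where $g=(g_1,\dots,g_L)$ is standard Gaussian. Since $B^\top b=e_1$, its label is $y=w^\top g_1$.

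Collect the $N$ copies of $U_\ell g_\ell$ as the columns of $A_\ell\in\mathbb R^{d\times N}$. Put $O_\ell=U_{\ell-1}U_\ell^\top$ for $2\le\ell\le L$, and $w_\ell=U_\ell w$. The $A_\ell$ are standard Gaussian and the $O_\ell$ are Haar. All these matrices and $w$ are mutually independent, and
$$w_L=w,\qquad w_{\ell-1}=O_\ell w_\ell.$$
Block $\ell$ of the features is $B_{\ell\ell}A_\ell+B_{\ell,\ell+1}O_{\ell+1}A_{\ell+1}$, without the second term when $\ell=L$. The label vector is $A_1^\top w_1$. Hence the data of the task are a function of
$$Z=(Z_1,\ A_1,\ A_1^\top w_1),\qquad\text{where } Z_\ell=(A_j,\ O_jA_j)_{\ell<j\le L}.$$
Let $P_\omega$ be the law of $Z$. Let $\bar P$ be its law when $w$ is drawn from $\bar\mu$ instead. Since $\|\omega\|=\sqrt d$, the law $\bar P$ does not depend on $\omega$.

**Information in one task.** Let $\mu_\ell$ be the conditional law of $w_\ell$ given $Z_\ell$, so that $\mu_L=\mu$. Let $E_\ell$ be the column space of $A_\ell$.

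For $\ell\ge2$, the pair $(A_\ell,O_\ell)$ is independent of $(w_\ell,Z_\ell)$. Given $(A_\ell,O_\ell A_\ell)$, the matrix $O_\ell$ has the law of $O^0R$. Here $O^0$ is any fixed orthogonal matrix with $O^0A_\ell=O_\ell A_\ell$, and $R$ is Haar among the orthogonal maps fixing $E_\ell$ pointwise. Thus $\mu_{\ell-1}$ is the image of $(\mu_\ell)_{E_\ell}$ under $O^0$.

It follows that every $\mu_\ell$ has orthogonal average $\bar\mu$. As $\Phi$ is orthogonally invariant and $E_\ell$ is independent of $\mu_\ell$, Lemma 5 gives
$$\mathbb E\,\Phi(\mu_{\ell-1})\le\delta\;\mathbb E\,\Phi(\mu_\ell).$$
When $w\sim\bar\mu$, the same recursion shows that all these conditional laws equal $\bar\mu$.

The law of $(Z_1,A_1)$ is the same under $P_\omega$ and $\bar P$. Given $(Z_1,A_1)$, the law of $A_1^\top w_1$ is unchanged if $\mu_1$ is replaced by $(\mu_1)_{E_1}$. The chain rule, data processing and one more use of Lemma 5 give
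$$\mathrm{KL}(P_\omega\|\bar P)\le\mathbb E\,\Phi\big((\mu_1)_{E_1}\big)\le\delta^L\Phi(\mu)\le\delta^L\,\frac{td}2.\tag{8}$$
The last step uses $\Phi(\mu)+\mathrm{KL}(\bar\mu\,\|\,\mathcal N(0,I))=\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))=td/2$.

**From information to risk.** Draw $\omega$ uniformly. Let $\mathcal D$ be the data of all $M$ tasks, together with any randomness used by the estimator. By (8),
$$I(\omega;\mathcal D)\le\mathbb E_\omega\,\mathrm{KL}\big(P_\omega^{\otimes M}\,\|\,\bar P^{\otimes M}\big)\le ztd/2.$$
Let $\hat\omega=\mathbb E[\omega\mid\mathcal D]$. Pinsker's inequality and the independence of the coordinates of $\omega$ give
$$\mathbb E\|\hat\omega\|^2\le2\sum_iI(\omega_i;\mathcal D)\le2I(\omega;\mathcal D)\le ztd.$$
So every estimator of $\omega$ has mean squared error at least $d(1-tz)$. Keeping only the last block in (4), every $\hat\theta$ satisfies
$$2\,\mathbb E\big[\mathcal R_\phi(\hat\theta)-\Lambda\big]\ge\frac{(Sb)_L^2}{S_{LL}}\,td\,(1-tz)=\varepsilon^2sdt\,(1-tz).$$
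This is an average over $\omega$, so it holds for some $\pi_\omega$. Dividing by (7) proves (2). ∎

### A.5 Proof of Theorem 3

For the optimal $h$ we have $V\le Cr^J$, so Theorem 1 gives $\limsup\rho(\hat\theta_h)\le1/(1-\varepsilon_J^2)$. The same holds for DRS when $J=1$.

The hypotheses force $r\to\infty$, so eventually $p\ge L$. Whenever $p\ge L$ we have $d\ge p/(2L)$, and hence
$$\delta\le\min\{1,4LN/p\}\le(4L+1)/r.\tag{9}$$
Thus $z\to0$. Taking $t=z^{-1/2}$ in (2) gives $\liminf\rho^*\ge1/(1-\varepsilon_J^2)$. ∎

## B Postponed Proofs and Derivations from Section 3

### B.1 Derivation of Table 1

For any filter, optimizing over constants $h$ gives
$$\varepsilon_1=\frac{\max\phi-\min\phi}{\max\phi+\min\phi}.$$
For $k=1$ this equals $2\zeta/(1+\zeta^2)$.

For $J=2$, substitute $u=1/(1-\alpha q)$. The functions $1-h/\phi$ are then exactly the polynomials in $u$ of degree at most two that equal $1$ at $u=0$. The variable $u$ ranges over an interval whose midpoint is $1/\zeta$ times its half-length. The extremal property of the Chebyshev polynomial $2x^2-1$ gives $\varepsilon_2=\zeta^2/(2-\zeta^2)$.

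Theorem 3 now gives the first two rows. Theorem 1 with $h=\phi$ gives the third.

### B.2 Proof of Theorem 4

**Lower bound.** Let $1\le j\le2k+1$ and $J=j-1$. Suppose first that $j\le p$. Use equally spaced nodes spanning $[a,\beta]$, or any single node if $J=0$. The numerator in (6) equals $|\phi^{(J)}(\xi)|/J!$ for some $\xi\in[a,\beta]$, which is at least $c\alpha^J$. The denominator is at most $C$. So $\varepsilon(\mathbf q)\ge c\alpha^J$.

Apply the bound of Appendix A.4 with $t=\min\{1,1/(2z)\}$, and then (9):
$$\rho^*-1\ge\frac{\varepsilon(\mathbf q)^2\,t}4\ge c\,\alpha^{2(j-1)}\min\{1,r^j/M\}.$$
If $j>p$, then $p<N$ and $r\le2$, so term $j$ of (3) is at most a constant times the first term. Since there are $2k+1$ terms, the lower bound follows.

**Upper bound.** Let $J$ be the largest $j\le2k+1$ with $r^j\le M$. Let $h$ consist of the terms of $\phi$ of degree less than $J$. Then $|c_i|\le C\alpha^{i-1}$, so $V/M$ is at most a constant times the first $J$ terms of (3).

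If $J=2k+1$, then $h=\phi$ and Theorem 1 applies with $\varepsilon=0$. Otherwise, term $J+1$ of (3) equals $\alpha^{2J}$, and $|1-h/\phi|\le C_1\alpha^J$. If $C_1\alpha^J\le1/2$, Theorem 1 gives the claim. If not, then $\alpha^{2J}\ge c$, and it suffices that $\rho(\hat\theta_{drs})\le C$, which also follows from Theorem 1. ∎

### B.3 Proof of Corollary 1

Let $h$ attain $\varepsilon_J$, and let $q_0=(a+\beta)/2$. On $[q_0,\beta]$ we have $|h|\le2\phi(q_0)$. The affine map from this interval to $[-1,1]$ sends $a$ to $-3$. By Chebyshev's growth bound, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $(3+\sqrt8)^n\le6^n$ at $-3$. Also $\phi(q_0)/\phi(a)\le e^{-k\alpha(\beta-a)}\le e^{-2J}$. Therefore
$$1-\varepsilon_J\le\frac{h(a)}{\phi(a)}\le2\cdot6^{J-1}e^{-2J}\le\frac13.$$
If $z\le1/2$, then (2) with $t=1$ gives $\rho^*\ge8/7$. Hence $z>1/2$, and the first inequality in (9) completes the proof. ∎

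### B.4 Proof of Theorem 5

One step on $K$ samples maps $\theta-\theta_\gamma$ to $(I-\alpha\hat Q)(\theta-\theta_\gamma)+\frac\alpha K\sum_ix_i\epsilon_i$. As in [6, 8], the Gaussian fourth-moment formula gives
$$\mathcal R^{(K)}(\theta)=\tfrac12\,\mathbb E\Big[\|\theta-\theta_\gamma\|^2_{Q_\gamma(\psi(Q_\gamma)+\lambda_\gamma I)}+(1+\lambda_\gamma)\sigma_\gamma^2\Big],\tag{10}$$
where $\psi(q)=(1-\alpha q)^2+\alpha^2q^2/K$ and $\lambda_\gamma=\alpha^2\operatorname{tr}(Q_\gamma^2)/K$.

**Part (i).** By (10), $\mathcal R_\phi\le\mathcal R^{(K)}\le(1+Cp/K)\mathcal R_\phi$ for all $\theta$ and $\pi$. So every ratio changes by a factor $1+o(1)$.

**Part (ii), lower bound.** Now $\lambda_\gamma\le1$. Use the distributions $\pi_\omega$ with the nodes of Appendix B.2. For these, $\sigma_\gamma=0$ and $\lambda_\gamma$ is a constant $\lambda$ independent of $\gamma$ and $\omega$. Hence $\mathcal R^{(K)}=\mathcal R_{\psi+\lambda}$. Since $\alpha\beta\le1/3$, on $[a,\beta]$ we have
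$$4/9\le\psi+\lambda\le3,\qquad|\psi'|\ge2\alpha/3,\qquad\psi''\ge2\alpha^2.$$
So $\varepsilon(\mathbf q)\ge c\alpha^J$ for $J=0,1,2$, and the argument of Appendix B.2 applies.

**Part (ii), upper bound.** Choose $J$ as in Appendix B.2, and let $h$ consist of the terms of $\psi$ of degree less than $J$. Always split a task into three batches. Add $\hat\lambda\,\hat g_1(\theta)$ to (1), where $\hat\lambda=\alpha^2(x^\top x')^2/K$ and $x,x'$ are features from batches $2$ and $3$.

Given the task, $\hat\lambda$ is independent of $\hat g_1$ and has mean $\lambda_\gamma$. Its second moment is at most $9\lambda_\gamma^2\le9$, because $\mathbb E(x^\top x')^4=3(\operatorname{tr}Q_\gamma^2)^2+6\operatorname{tr}Q_\gamma^4$. The modified gradient is therefore unbiased for the weights $H_\gamma=Q_\gamma(h(Q_\gamma)+\lambda_\gamma I)$. Its second moment is still at most $CV\,\mathcal R_{drs}(\theta)$, since $V\ge r$.

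With $S_\gamma=Q_\gamma(\psi(Q_\gamma)+\lambda_\gamma I)$, we have $\pm(S_\gamma-H_\gamma)\preceq C\alpha^JS_\gamma$, and $S_\gamma=H_\gamma$ when $J=3$. Also, $S_\gamma$ has eigenvalues in $[c,C]$, and $\mathcal R^{(K)}$ is within constant factors of $\mathcal R_{drs}$. These are the only properties of the weights used in Appendices A.1 and A.2. The upper bound follows as in Appendix B.2. ∎

### B.5 Derivation for the Empirical MAML Estimate

Let $N$ be even. The empirical MAML objective is an average of independent quadratics with mean $\mathcal R^{(N/2)}$. As $M\to\infty$, its minimizer converges almost surely to that of $\mathcal R^{(N/2)}$.

Take two noiseless tasks of the kind studied in [6], with $(Q_\gamma,\theta_\gamma)$ equal to $(aI,0)$ and $(\beta I,e_1)$. Give them probabilities proportional to $a^{-3}$ and $\beta^{-3}$. By (10), a task with covariance $qI$ has weight $(1+o(1))\,2\alpha^2q^3p/N$ as $p/N\to\infty$. The minimizer thus tends to $e_1/2$.

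Under $\mathcal R_\phi$, the total weights $s_1,s_2$ of the two tasks satisfy $s_1/s_2=\kappa\beta^2/a^2$. The midpoint therefore has ratio $(s_1+s_2)^2/(4s_1s_2)=\mathcal K(\kappa\beta^2/a^2)$.
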